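# Mixing Times of a Critically Loaded Closed Queueing Network: Cover Times and Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the worst-case total variation mixing time of a fixed, irreducible, closed Markovian network of single-server and infinite-server stations in balanced heavy traffic. With $n+O(\sqrt n)$ jobs, we prove cutoff at the time by which one job that never waits has visited every single-server station with probability $1-n^{-1/2}$. The error is $O(\log\log n)$ in general and $O(1)$ for generic service rates. For the symmetric two-region network with $n$ jobs, the mixing time is $\frac12\log n+\log\log n+\log\log\log\log n+\cdots$, and we determine it up to $O(1)$. With at least two single-server stations and between $n$ and $2n$ jobs, cutoff occurs if and only if the surplus over $n$ is $o(\sqrt{n\log n})$.

## 1. Introduction

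This paper asks how long a large closed queueing network takes to forget where its jobs started. The network is that of Alwan and Ata [1]. Jobs alternate between single-server and infinite-server stations, and service times are exponential. We assume that the routing is irreducible.

We keep their heavy traffic regime. The set of stations is fixed, the single-server rates are proportional to $n$, and every single-server station is critically loaded. The nominal flows require $n$ jobs at the infinite-server stations. The diffusion limit in [1] supposes that the initial state is within $O(\sqrt n)$ of the nominal state. We allow any initial state, and we find the time needed to approach stationarity in total variation.

Our first result is that, with $n+O(\sqrt n)$ jobs, the answer is a quantile of a *cover time*. Let one job move through the network without waiting. The whole network mixes when the chance that this job has missed some single-server station falls to $n^{-1/2}$. This holds up to $O(\log\log n)$ always, and up to $O(1)$ for almost every choice of infinite-server rates.

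The exceptional rates include the simplest symmetric example, in which $n$ jobs shuttle between two stations with unit mean travel times. Our second result is that its mixing time is
$$
\tfrac12\log n+\log^{(2)}n+\log^{(4)}n+\log^{(6)}n+\cdots-\tfrac{\log 2}{2}\log^*n+O(1).
$$
Here $\log^{(i)}$ is the $i$-fold iterated logarithm, $\log^*n$ is the least $i$ with $\log^{(i)}n\le1$, and the sum runs over the even $i$ with $2\le i\le\log^*n$. Our third result identifies how many surplus jobs destroy cutoff.

The ride-hailing interpretation in [1] explains these answers. Single-server stations are regions where cars wait for riders, and infinite-server stations are roads. If all cars start in one region, the roads are short of cars. A shortfall that reaches an empty region causes lost rides, and so reappears on the next road. It disappears only on reaching the region that holds the idle cars. Shortfalls therefore travel like a car that never waits, searching for that region.

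In the two-region example, random fluctuations build a small stock of idle cars in the second region just before the first stock runs out. The remaining shortfall then has to make another circuit to reach it. This happens again on ever smaller scales, and each repetition contributes one iterated logarithm.

We do not treat growing networks or non-exponential travel times. For exceptional rates outside the two-region example, we locate the mixing time only up to $O(\log\log n)$.

### 1.1 Literature Review

Process limits for closed networks with one infinite-server station go back to work such as Kogan and Liptser [9]. Alwan and Ata [1] allow several such stations and two-level routing. Braverman, Dai, Liu and Ying [3] prove that the fluid model of a related ride-hailing network converges to equilibrium. These results concern bounded time intervals or the fluid scale, and they do not determine mixing times.

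With one station of each kind, the network is the Erlang loss system. Fricker, Robert and Tibi [4] bound its distance to equilibrium and prove cutoff in two loading regimes. Gamarnik and Goldberg [5] find the limiting spectral gap of the $M/M/n$ queue in the Halfin–Whitt regime. Both papers treat birth-and-death processes, where routing plays no role.

The closest general result is that of Barbour, Brightwell and Luczak [2]. For density dependent Markov processes with smooth rates and an attracting fixed point, they prove cutoff with a bounded window at the time the fluid path comes within $\sqrt n$ of equilibrium. Our nominal state lies on the boundary of the state space, where the rates are discontinuous, so their theorem does not apply. Merle and Salez [10] and Hermon and Salez [8] prove cutoff for mean-field zero-range processes with many sites and bounded density. There, as here, mixing is governed by the dissolution of a large pile of particles. We know of no published mixing-time asymptotics for the critically loaded network with several single-server stations, and of no earlier mixing time with an expansion like the one above.

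Two of our tools are borrowed. The coupling in Appendix B adapts an argument of Münch and Salez [11], and the decomposition of the Dirichlet form in Appendix D follows Hermon and Salez [7].

Section 2 describes the model, and Section 3 states the theorems. Section 4 collects the estimates on which they rest, and Section 5 proves them. Appendices A–D contain the deferred proofs.

**Notation and Technical Preliminaries.** We write $[k]=\{1,\dots,k\}$. Vectors are rows, $\mathbf 1$ is the vector of ones, and inequalities and positive and negative parts are taken componentwise. The norm $\|\cdot\|$ is the $\ell^1$ norm for vectors and the largest absolute row sum for matrices. Constants $c,C>0$ may change from line to line. They do not depend on $n$, on time, or on the initial state, and subscripts indicate further dependence. We write $f\asymp g$ if $cg\le f\le Cg$. Throughout, $n$ is sufficiently large.

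## 2. Queueing Network Model

### 2.1 Model Primitives

There are $J$ single-server stations with rates $n\mu_j>0$, and $K$ infinite-server stations with rates $\eta_k>0$ per job. A job leaving $j\in[J]$ goes to $k\in[K]$ with probability $p_{jk}$. A job leaving $k$ goes to $j$ with probability $q_{kj}$. The resulting routing chain on the $J+K$ stations is irreducible.

A *free job* follows this routing but spends no time at single-server stations. If it is killed on visiting a set $S\subseteq[J]$, its position in $[K]$ has generator
$$
G_S(k,l)=\eta_k\Big(\sum_{j\notin S}q_{kj}p_{jl}-1_{\{k=l\}}\Big). \tag{1}
$$
Write $G_j=G_{\{j\}}$ and $h(t)=\max_j\|e^{tG_j}\|$. From the worst starting point, the probability that a free job has missed some single-server station by time $t$ lies between $h(t)$ and $Jh(t)$. By irreducibility and the Jordan normal form, there are $\lambda>0$ and an integer $r\ge0$ such that
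$$
h(t)\asymp(1+t)^re^{-\lambda t},\qquad t\ge0. \tag{2}
$$
Since $h(t)\ge e^{-\eta_kt}$, we have $\lambda\le\eta_k$ for every $k$.

### 2.2 State Dynamics

The state $X=(Q,V)$ lists the numbers of jobs at the single-server and infinite-server stations. Its entries sum to $N$. A job moves from $j$ to $k$ at rate $n\mu_jp_{jk}1_{\{Q_j>0\}}$, and from $k$ to $j$ at rate $\eta_kq_{kj}V_k$. Let $\pi$ be the stationary law, and put
$$
d_n(t)=\max_{X(0)}\|P(X(t)\in\cdot)-\pi\|_{\rm TV},\qquad t^n_{\rm mix}(\epsilon)=\inf\{t:d_n(t)\le\epsilon\}.
$$
There is *cutoff* if $t^n_{\rm mix}(\epsilon)/t^n_{\rm mix}(1/4)\to1$ for every $\epsilon\in(0,1)$.

In the *basic coupling* of two copies, both make a given move at the smaller of their two rates. The copy with the larger rate also makes it alone, at the difference of the rates. A solitary move removes a job from a station where that copy has strictly more jobs. Hence the coupling preserves componentwise order and never increases the $\ell^1$ distance.

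## 3. Heavy Traffic Assumption and Main Results

Let $m_k=\eta_k^{-1}\sum_j\mu_jp_{jk}>0$.

**Assumption 1 (Heavy Traffic Assumption).** The primitives do not depend on $n$, and
$$
\sum_k\eta_km_kq_{kj}=\mu_j\quad(j\in[J]),\qquad \sum_km_k=1. \tag{3}
$$
The number of jobs is $N=n+\beta_n\sqrt n\le2n$, where $\inf_n\beta_n>-\infty$.

Condition (3) is the critical loading condition of [1]. Constants may depend on $\inf_n\beta_n$, and we abbreviate $\beta_n$ to $\beta$. The stationary law has the product form
$$
\pi(Q,V)\propto\varpi(Q,V):=\prod_k\frac{(nm_k)^{V_k}}{V_k!}. \tag{4}
$$

**Diffusion-Scaled Processes.** Define the scaled queue lengths, shortfalls and idleness by
$$
x_j=\frac{Q_j}{\sqrt n},\qquad z_k=\frac{nm_k-V_k}{\sqrt n},\qquad \ell_j(t)=\sqrt n\,\mu_j\int_0^t1_{\{Q_j(s)=0\}}\,ds .
$$
Compensating the jumps and using (3) gives the equations of [1], with the sign of $V$ reversed:
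$$
x_j(t)=x_j(0)+\xi_j(t)-\sum_k\eta_kq_{kj}\int_0^tz_k(s)\,ds+\ell_j(t), \tag{5}
$$
$$
z_k(t)=z_k(0)+\zeta_k(t)-\eta_k\int_0^tz_k(s)\,ds+\sum_jp_{jk}\ell_j(t), \tag{6}
$$
$$
\sum_jx_j(t)=\beta+\sum_kz_k(t). \tag{7}
$$
Here $M=(\xi,\zeta)$ is a martingale. Its jumps have size $O(n^{-1/2})$ and occur at total rate at most $Cn$.

Define
$$
t_n=\frac{1}{2\lambda}\log n+\frac r\lambda\log\log n .
$$
By (2), $h(t_n)\asymp n^{-1/2}$. Thus $t_n$ is within $O(1)$ of the cover-time quantile described in Section 1.

**Theorem 1.** *Under Assumption 1, for every $\epsilon\in(0,1)$ and all large $n$,*
$$
t_n-C_\epsilon\le t^n_{\rm mix}(\epsilon)\le t_n+C_\epsilon\big(1+\beta_n^2+r\log\log n\big).
$$

For a given routing, $r=0$ for Lebesgue-almost every $(\eta_k)$, with $\mu$ determined by (3). Indeed, $r\ge1$ requires two communicating classes of some $G_j$ to have the same Perron root. Rescaling the rates in one class rescales its root and leaves the other unchanged.

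For example, if $K=1$ and $\beta_n$ is bounded, the mixing time is $(2\eta_1\min_jq_{1j})^{-1}\log n+O(1)$.

The *symmetric two-region network* has $J=K=2$ and
$$
p_{11}=p_{22}=q_{12}=q_{21}=1,\qquad\eta_1=\eta_2=1,\qquad\mu_1=\mu_2=\tfrac12,\qquad N=n.
$$
Here $h(t)=(1+t)e^{-t}$, so $\lambda=r=1$.

**Theorem 2.** *For the symmetric two-region network and every $\epsilon\in(0,1)$,*
$$
t^n_{\rm mix}(\epsilon)=\frac12\log n+\sum_{i=1}^{\lfloor(\log^*n)/2\rfloor}\big(\log^{(2i)}n-\log2\big)+O_\epsilon(1).
$$

In this example $t^n_{\rm mix}(\epsilon)-t_n\to\infty$. The condition $r=0$ therefore cannot be dropped from the bounded-error case of Theorem 1.

**Theorem 3.** *Under Assumption 1 with $J\ge2$, there is cutoff if and only if $\beta_n^2/\log n\to0$.*

## 4. Auxiliary Results

For integers $i\ge0$, let $\omega_i=\sup_{i\le s\le t\le i+1}\|M(t)-M(s)\|$. The quadratic variation of $M$ over a unit interval is dominated by $C/n$ times a Poisson variable of mean $Cn$. The Burkholder–Davis–Gundy inequality therefore gives
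$$
E\omega_i^8\le C. \tag{8}
$$

Solving (6) gives $z=y+\rho$, where
$$
e^{\eta_kt}y_k(t)=z_k(0)+\sum_jp_{jk}\int_0^te^{\eta_ks}\,d\ell_j(s),\qquad \rho_k(t)=\int_0^te^{-\eta_k(t-s)}\,d\zeta_k(s). \tag{9}
$$
In particular, $e^{\eta_kt}y_k(t)$ is continuous and nondecreasing. Integration by parts on unit intervals gives
$$
\|\rho(t)\|\le C\sum_{0\le i<t}e^{-\lambda(t-i)}\omega_i. \tag{10}
$$

Put $F_j(s,t)=\xi_j(t)-\xi_j(s)-\sum_k\eta_kq_{kj}\int_s^tz_k$. Since $x_j\ge0$ and $\ell_j$ grows only when $x_j=0$, the one-sided reflection formulas [6] give, for $s\le t$,
$$
x_j(t)=\max\Big\{x_j(s)+F_j(s,t),\ \sup_{s\le u\le t}F_j(u,t)\Big\}, \tag{11}
$$
$$
\ell_j(t)-\ell_j(s)=\sup_{s\le u\le t}\big[-x_j(s)-F_j(s,u)\big]^+. \tag{12}
$$

The first lemma compares shortfalls with free jobs.

**Lemma 1.** *For every $S\subseteq[J]$ and every integer $i\ge0$,*
$$
z(i+1)^+\le z(i)^+e^{G_S}+C\Big(\omega_i+\sum_{j\in S}\big(\ell_j(i+1)-\ell_j(i)\big)\Big)\mathbf 1 .
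$$

*Proof.* Shift time so that $i=0$, and let $\Delta$ be the quantity in large parentheses. Define $\tilde y$ by (9) with $z(0)^+$ in place of $z(0)$. On $[0,1]$ we have $\tilde y\ge0$ and $z\le\tilde y+C\omega_0\mathbf 1$. With $\gamma_j=\sum_k\eta_kq_{kj}\tilde y_k\ge0$, formula (12) gives $\ell_j(t)-\ell_j(s)\le\int_s^t\gamma_j+C\omega_0$.

Set $\ell_j^\circ=0$ for $j\in S$. For $j\notin S$, set
$$
\ell_j^\circ(t)=\min_{0\le s\le t}\Big\{\ell_j(s)+\int_s^t\gamma_j\Big\}.
$$
These functions are Lipschitz, with $\dot\ell_j^\circ\le\gamma_j$ almost everywhere and $|\ell_j-\ell_j^\circ|\le C\Delta$.

Define $y^\circ$ like $\tilde y$, with $\ell^\circ$ in place of $\ell$. Integration by parts gives $\|\tilde y-y^\circ\|\le C\Delta$, and hence $\dot y^\circ\le y^\circ G_S+C\Delta\mathbf 1$. Multiply by the nonnegative matrix $e^{(1-t)G_S}$ and integrate to obtain $y^\circ(1)\le z(0)^+e^{G_S}+C\Delta\mathbf 1$. A bound of the same form follows for $z(1)$. It also holds for $z(1)^+$, because its right side is nonnegative. ∎

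Iterating with $S=\{j\}$ gives, for integers $s\le t$,
$$
z(t)^+\le z(s)^+e^{(t-s)G_j}+C\sum_{i=s}^{t-1}h(t-i)\big(\omega_i+\ell_j(i+1)-\ell_j(i)\big)\mathbf 1. \tag{13}
$$
This is useful when station $j$ idles little. The next result removes that proviso.

**Proposition 1.** *For every initial state and every integer $T\ge1$,*
$$
E\|z(T)\|\le C(1+T)^{2r}\big(e^{-\lambda T}\|z(0)\|+1+|\beta|\big).
$$

*Proof.* See Appendix A. ∎

**Proposition 2.** *We have $E_\pi\|z\|\le C$. Moreover, for every initial law and $1\le s\le n^2$,*
$$
\|P(X(s)\in\cdot)-\pi\|_{\rm TV}\le C\,\frac{1+|\beta|+E\|z(0)\|}{\sqrt s}.
$$

*Proof.* See Appendix B. ∎

The next result describes one transfer of the idle stock in the two-region network. Let $a>1$ and $\frac12\log a\le w\le a$. A state has *type $(a,w)$* if, possibly after exchanging the labels 1 and 2,
$$
|z_1-a|\le\frac a{10},\qquad x_2\le\frac a{10},\qquad z_2\ge-\frac a{10},\qquad |z_2+z_1\log a-aw|\le aw^{3/4}. \tag{14}
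$$
For large $w$, put $b(w)=(\log w)^{1/2}(\log\log w)^{-1/4}$.

**Proposition 3.** *For the symmetric two-region network, there is a constant $a_*$ with the following property. Suppose that $X(0)$ has type $(a,w)$ with $a\ge a_*$, and let $b=b(w)$. Then $X(\log(aw/b))$ has type $(b,\log b)$ with probability at least $1-C(\log b)^{-1/4}$.*

*Proof.* See Appendix C. ∎

**Proposition 4.** *Let $J\ge2$. Along any subsequence on which $\beta_n\to\infty$, we have $\liminf d_n(s\beta_n^2)>0$ for every $s>0$.*

*Proof.* See Appendix D. ∎

## 5. Main Mixing Results

### 5.1 General Networks

**Lemma 2.** *If $\|z(0)\|\le A$ and $A\ge3$, then the law of $X(t)$ is within $\epsilon$ of $\pi$ for all*
$$
t\ge\lambda^{-1}\log A+C_\epsilon(1+\beta^2+r\log\log A).
$$

*Proof.* At time $\lceil\lambda^{-1}\log A\rceil$, Proposition 1 gives $E\|z\|\le C(\log A)^{2r}(1+|\beta|)$. For a large fixed integer $T_0$, the same proposition and the Markov property give
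$$
E\|z(t+T_0)\|\le\tfrac12E\|z(t)\|+C(1+|\beta|).
$$
After $\lceil3r\log\log A\rceil$ such steps, $E\|z\|\le C(1+|\beta|)$. Now apply Proposition 2 with $s=C_\epsilon(1+\beta^2)$. The distance to $\pi$ is nonincreasing in time, which completes the proof. ∎

**Lemma 3.** *For every integer $t\ge0$, we have $d_n(t)\ge1-C/(\sqrt n\,h(t))$.*

*Proof.* Choose $j$ with $\|e^{tG_j}\|=h(t)$, and start all jobs at $j$. Compare with the open network that has infinitely many jobs at $j$ and starts empty elsewhere. We mark its processes with tildes. The basic coupling gives $z\ge\tilde z$.

The open network satisfies (6) with $\tilde\ell_j=0$, and it satisfies (5) at the other single-server stations. Thus (13) applies to it. Also $E\tilde V_k\le nm_k$ at all times, so Doob's inequality gives $E\tilde\omega_i^2\le C$.

The open network is order preserving and starts from its smallest state, so it is stochastically increasing in time. Hence $E\tilde x_i$ is nondecreasing for $i\ne j$. By (5), $\frac d{ds}E\tilde\ell_i\ge\sum_k\eta_kq_{ki}E\tilde z_k$. Then (6) gives $\frac d{ds}E\tilde z\ge(E\tilde z)G_j$. Since $\tilde z(0)=\sqrt n\,m$,
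$$
E\sum_k\tilde z_k(t)\ge H:=\sqrt n\,\|me^{tG_j}\|\ge c\sqrt n\,h(t).
$$

By (13), the positive part of $\sum_k\tilde z_k(t)-H$ has mean at most $C$. This variable has nonnegative mean, so its negative part also has mean at most $C$. Therefore $P(\sum_kz_k(t)\le H/2)\le C/H$. On the other hand, Proposition 2 gives $\pi(\sum_kz_k>H/2)\le C/H$. ∎

*Proof of Theorem 1.* Every state has $\|z\|\le3\sqrt n$, so Lemma 2 gives the upper bound. For fixed $s$ and large $n$, (2) gives $\sqrt n\,h(\lfloor t_n-s\rfloor)\ge ce^{\lambda s}$. Lemma 3 with $s$ large gives the lower bound. ∎

### 5.2 The Symmetric Two-Region Network

Let $g(v)=\log(\frac12\log v)$. Define $\Lambda(v)=0$ for $v\le e^2$, and
$$
\Lambda(v)=g(v)+\Lambda(g(v)),\qquad v>e^2 .
$$
We have $g(e^2)=0$ and $g'(v)=1/(v\log v)$. By induction, $\Lambda$ is nondecreasing and 1-Lipschitz, with $\Lambda'(v)\le1/v$ for almost every $v>e^2$.

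Let $v_i=\log^{(2i)}n$, with $v_0=n$. Then $g(v_i)=v_{i+1}-\log2$. As long as $v_i$ exceeds a large constant,
$$
\Lambda(v_i)=v_{i+1}-\log2+\Lambda(v_{i+1})+O(1/v_{i+1}).
$$
The errors have a bounded sum, and only boundedly many bounded terms remain afterwards. Hence
$$
\Lambda(n)=\sum_{i=1}^{\lfloor(\log^*n)/2\rfloor}\big(\log^{(2i)}n-\log2\big)+O(1). \tag{15}
$$

**Lemma 4.** *Let $\kappa$ be sufficiently large, and let $X(0)$ have type $(a,w)$ with $a\ge C_\kappa$. There is a deterministic time $\Theta=\Theta(a,w,\kappa)$ such that*
$$
|\Theta-\log(aw)-\Lambda(\log w)|\le C_\kappa,\qquad P\big(\kappa/2\le\|z(\Theta)\|\le C_\kappa\big)\ge1-C(\log\kappa)^{-1/4}.
$$

*Proof.* Put $b_1=b(w)$ and $b_{i+1}=b(\log b_i)$. For $a$ large, $b_1\ge\kappa$. Let $I$ be the first index with $b_{I+1}<\kappa$. It exists because $b_{i+1}\le\log b_i$ whenever $b_i\ge\kappa$. Moreover, $\kappa\le b_I\le C_\kappa$.

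Apply Proposition 3 successively $I$ times, using the Markov property. The elapsed time telescopes to
$$
\Theta=\log(aw)+\sum_{i=1}^{I-1}\log\log b_i-\log b_I .
$$
At that time the state has type $(b_I,\log b_I)$, except with probability at most
$$
C\sum_{i\le I}(\log b_i)^{-1/4}\le C(\log\kappa)^{-1/4}.
$$
By (14), a state of this type satisfies $\kappa/2\le\|z\|\le C_\kappa$.

It remains to evaluate $\Theta$. Put $u_0=\log w$ and $u_i=\log\log b_i$. For $0\le i<I$,
$$
u_{i+1}=\log\big(\tfrac12\log u_i-\tfrac14\log\log u_i\big)=g(u_i)+O\Big(\frac{\log\log u_i}{\log u_i}\Big).
$$
Since $\Lambda$ is Lipschitz, $\Lambda(u_i)=u_{i+1}+\Lambda(u_{i+1})$ up to an error of the same order. These errors have a bounded sum because $\log u_i\ge2\log u_{i+1}$. Summing over $i$ and using $u_I\le C_\kappa$ completes the proof. ∎

*Proof of Theorem 2.* Put $L=\frac12\log n$, so that $\Lambda(n)=\log L+\Lambda(\log L)$. By (15), it suffices to show that $t^n_{\rm mix}(\epsilon)=L+\Lambda(n)+O_\epsilon(1)$.

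*Lower bound.* The state with all jobs at single-server station 1 has type $(a,1+\log a)$, where $a=\sqrt n/2$. For this state, Lemma 4 gives $\Theta\ge L+\Lambda(n)-C_\kappa$. Together with Proposition 2, it also gives
$$
d_n(\Theta)\ge1-C(\log\kappa)^{-1/4}-C/\kappa .
$$
This exceeds $\epsilon$ when $\kappa$ is large.

*Upper bound.* Start from any state, so that $\|z(0)\|\le e^L$. Put $t_0=L-3\log L$. Let $\tau$ be the first time $t$ at which, for some $j$,
$$
x_j(t)=0,\qquad z_j(t)\ge0,\qquad z_{3-j}(t)\ge e^{L-t}/L .
$$
We claim that there is a constant $C_0$ such that, with probability $1-o(1)$,
$$
\|z(\tau\wedge t_0)\|\le C_0e^{L-\tau\wedge t_0}. \tag{16}
$$

By (8), we may assume that $\omega_i\le L$ for all $i<t_0$. For $s\le t_0$ we then have $\|\rho(s)\|\le CL$, while $e^{L-s}/L\ge L^2$. Let $v<\tau\wedge t_0$ be a time with $x_j(v)=0$. There are two possibilities.

- If $z_j(v)<0$, then (9) gives $\int_0^ve^s\,d\ell_j(s)\le CLe^v+e^L\le Ce^L$.
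- If $z_{3-j}(v)<e^{L-v}/L$, monotonicity of $e^sy_{3-j}(s)$ gives $z_{3-j}(s)\le Ce^{L-s}/L$ for all $s\le v$. By (12), $\ell_j$ grows by at most $Ce^{L-i}/L$ on $[i,i+1]\cap[0,v]$. Summing over $i$ again gives $\int_0^ve^s\,d\ell_j(s)\le Ce^L$.

The continuous process $\ell_j$ grows only when $x_j=0$. Thus $\int_0^{\tau\wedge t_0}e^s\,d\ell_j\le Ce^L$, and (9) yields (16).

Now condition on the history up to $\tau\wedge t_0$, assume (16), and use the strong Markov property.

If $\tau>t_0$, then $\|z(t_0)\|\le C_0L^3$. By Lemma 2, the conditional law is within $\epsilon/2$ of $\pi$ by time $L+C_\epsilon\log\log L$. This is less than $L+\Lambda(n)$ for large $n$.

If $\tau\le t_0$, relabel so that $j=2$. Set $a=z_1(\tau)$ and $w=\log a+z_2(\tau)/a$. By the definition of $\tau$ and (16),
$$
L^2\le a\le C_0e^{L-\tau},\qquad\log a\le w\le CL\le a .
$$
Thus $X(\tau)$ has type $(a,w)$. The time given by Lemma 4 satisfies
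$$
\tau+\Theta\le L+\log L+\Lambda(\log L)+C_\kappa=L+\Lambda(n)+C_\kappa .
$$
Choose $\kappa$ so that the failure probability in Lemma 4 is at most $\epsilon/4$. By Proposition 2, the conditional law is within $\epsilon/2$ of $\pi$ after a further time $C_\epsilon$.

In both cases, the conditional law at time $L+\Lambda(n)+C_\epsilon$ is within $\epsilon/2$ of $\pi$. Averaging over the history completes the proof. ∎

### 5.3 Networks with Surplus Jobs

*Proof of Theorem 3.* If $\beta_n^2=o(\log n)$, cutoff follows from Theorem 1. Otherwise, pass to a subsequence on which $\beta_n^2\ge c\log n$. Theorem 1 gives $t^n_{\rm mix}(1/4)\le C_1\beta_n^2$ for some $C_1$. Proposition 4 gives an $\epsilon>0$ such that $t^n_{\rm mix}(\epsilon)\ge2C_1\beta_n^2$ for all large $n$ in the subsequence. This rules out cutoff. ∎

# Appendix

## A. Proof of Proposition 1

Let $A=\|z(0)\|$ and
$$
R=e^{-\lambda T}A+|\beta|+\max_{0\le i<T}\frac{\omega_i}{T-i}.
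$$
The maximum has second moment at most $C\sum_{i\ge1}i^{-2}$. It therefore suffices to prove, path by path, that $\|z(T)\|\le C(1+T)^{2r}R$. For $t\le T$, (2) and (10) give
$$
\|\rho(t)\|+\sum_{0\le i<t}h(t-i)\omega_i\le CR(1+T-t). \tag{17}
$$

### A.1 The period before all components of $y$ are nonnegative

Let $\sigma$ be the least integer in $[0,T]$ with $y(\sigma)\ge0$, or $T$ if there is none. We claim that
$$
\|z(\sigma)\|\le C(1+T)^re^{\lambda(T-\sigma)}R. \tag{18}
$$
This is clear if $\sigma=0$. Otherwise $y_k(\sigma-1)<0$ for some $k$. Choose $j$ with $p_{jk}>0$. By (9) and $\lambda\le\eta_k$,
$$
\int_0^{\sigma-1}e^{\lambda s}\,d\ell_j(s)\le A/p_{jk}.
$$
Insert this into (13) on $[0,\sigma-1]$, and then use Lemma 1 with $S=\emptyset$ for one more step. We obtain
$$
\|z(\sigma)^+\|\le C(1+T)^re^{-\lambda\sigma}A+CR(1+T-\sigma).
$$
Also $\|z(\sigma)^-\|\le e^{-\lambda\sigma}A+\|\rho(\sigma)\|$ by (9). This proves (18).

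If $\sigma=T$, we are done. Otherwise $y\ge0$ on $[\sigma,T]$, so
$$
\|z(t)^-\|\le CR(1+T-t),\qquad\sigma\le t\le T. \tag{19}
$$

### A.2 The remaining period

Let $\sigma\le s\le t\le T$ be integers. Suppose first that each single-server station is empty at some time in $[s,t]$. Then (11) and (19) bound every $x_j(t)$ by $CR(1+T-s)^2$. By (7) and (19),
$$
\|z(t)\|\le CR(1+T-s)^2. \tag{20}
$$
If instead some station $j$ is nonempty throughout $[s,t]$, then $\ell_j$ is constant there, and we use (13), (17) and (19). In either case,
$$
\|z(t)\|\le h(t-s)\|z(s)\|+CR(1+T-s)^2. \tag{21}
$$
For $r\ge1$, taking $(s,t)=(\sigma,T)$ and using (18) completes the proof.

Now let $r=0$, and put $s_i=T+1-2^i$. Let $I$ be the least $i\ge0$ such that either $s_{i+2}<\sigma$, or each single-server station is empty at some time in $[s_{i+2},s_i]$. Then $s_I\ge\sigma$. Define
$$
v_i=e^{-\lambda(T-s_i)}z(s_i)^+,\qquad0\le i\le I.
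$$
If $s_{I+2}<\sigma$, apply (18) and (21) on $[\sigma,s_I]$. Otherwise apply (20) on $[s_{I+2},s_I]$. Both give
$$
\|v_I\|\le CR\big(1+4^Ie^{-\lambda2^I}\big)\le CR .
$$

For $i<I$, choose a station $j_i$ that is nonempty throughout $[s_{i+2},s_i]$. Put $S_0=\{j_0\}$ and $S_i=\{j_{i-1},j_i\}$ for $i\ge1$. No station of $S_i$ idles during $[s_{i+1},s_i]$. Iterating Lemma 1 over this interval gives
$$
v_i\le v_{i+1}U_i+CR\,2^ie^{-\lambda2^i}\mathbf 1,\qquad U_i:=e^{2^i(G_{S_i}+\lambda)}\ge0 .
$$
By Lemma 5 below, $\|v_0\|\le CR$. Together with (19), this proves the proposition. ∎

### A.3 A bound on matrix products

**Lemma 5.** *Suppose that $r=0$, that the sets $S_i$ are nonempty, and that consecutive sets intersect. Then $\|U_iU_{i-1}\cdots U_0\|\le C$, uniformly in $i$ and in the sets.*

*Proof.* For $j\in S$ we have $0\le e^{tG_S}\le e^{tG_j}$, so $e^{t(G_S+\lambda)}$ is bounded. By the Perron–Frobenius theorem, the only possible eigenvalue of $G_S+\lambda$ on the imaginary axis is zero. Boundedness makes it semisimple. Hence $e^{t(G_S+\lambda)}=\Pi_S+O(e^{-ct})$, where $\Pi_S$ is the spectral projection for that eigenvalue, possibly the zero matrix.

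Thus $U_i=\Pi_{S_i}+E_i$ with $\sum_i\|E_i\|\le C$. It suffices to bound all products of consecutive $\Pi_{S_i}$ by a constant $C_1\ge1$. Expanding the product then gives $\|U_i\cdots U_0\|\le C_1\prod_l(1+C_1\|E_l\|)$.

Call a communicating class of $G_S$, together with its principal submatrix, a *slow block* if its Perron root is $-\lambda$. For each slow block, fix positive left and right Perron vectors with inner product one. We need two facts.

First, if $j\in S$, every slow block of $G_S$ is a slow block of $G_j$. Indeed, enlarging an entry or the index set of an irreducible block strictly increases its Perron root, and no root of $G_j$ exceeds $-\lambda$.

Second, no path of $G_j$ leads from one slow block to another. If one did, start the free job from the normalized left Perron vector of the first block. Its exit time is exponential with rate $\lambda$ and is independent of the exit state. With positive probability, that state leads to the second block. From such a state the job survives for time $u$ with probability at least $ce^{-\lambda u}$. This gives $h(t)\ge cte^{-\lambda t}$, contrary to $r=0$.

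Let $\mathcal C$ be a slow block of $G_S$. By these facts, $G_S+\lambda$ is invertible on the set of states outside $\mathcal C$ that lead to $\mathcal C$. Hence the right Perron vector of $\mathcal C$ extends to a null column vector $\varphi^S_{\mathcal C}$ of $G_S+\lambda$, supported on the states that lead to $\mathcal C$. Similarly, the left Perron vector extends to a null row vector $\psi^S_{\mathcal C}$, supported on the states reachable from $\mathcal C$.

Suppose that $j\in S\cap S'$. A point in the supports of both $\psi^S_{\mathcal C}$ and $\varphi^{S'}_{\mathcal C'}$ lies on a path of $G_j$ from $\mathcal C$ to $\mathcal C'$. This forces $\mathcal C=\mathcal C'$, with the point lying in $\mathcal C$. Therefore
$$
\psi^S_{\mathcal C}\,\varphi^{S'}_{\mathcal C'}=1_{\{\mathcal C=\mathcal C'\}} .
$$
The multiplicity of the zero eigenvalue of $G_S+\lambda$ is the number of slow blocks, so $\Pi_S=\sum_{\mathcal C}\varphi^S_{\mathcal C}\psi^S_{\mathcal C}$. A product of consecutive projections $\Pi_S\cdots\Pi_{S'}$ therefore equals $\sum_{\mathcal C}\varphi^S_{\mathcal C}\psi^{S'}_{\mathcal C}$, summed over the blocks that are slow for every factor. There are only finitely many such matrices. ∎

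## B. Proof of Proposition 2

By (4), the stationary law of $V$ is obtained by weighting independent Poisson variables of means $nm_k$ by
$$
\binom{N-\|V\|+J-1}{J-1}1_{\{\|V\|\le N\}},\qquad\text{where }N-\|V\|=\sqrt n\Big(\beta+\sum_kz_k\Big).
$$
This weight is at most $C[\sqrt n(1+|\beta|)(1+\|z\|)]^{J-1}$. Since $\beta$ is bounded below, the central limit theorem shows that it is at least $c[\sqrt n(1+|\beta|)]^{J-1}$ with Poisson probability at least $c$. The density with respect to the Poisson law is therefore at most $C(1+\|z\|)^{J-1}$. This gives $E_\pi\|z\|\le C$.

Call a state *regular* if $V_k\ge nm_k/2$ for all $k$. The same density bound shows that the irregular states have stationary probability at most $Ce^{-cn}$.

Observe the chain at multiples of $1/n$, and put $D(X,Y)=\frac12\|X-Y\|$. Let $X\ne Y$, with $X$ regular. Obtain $X'$ from $X$ by moving one job from a station where $X$ exceeds $Y$ to one where $Y$ exceeds $X$. By irreducibility, this can be done in at most $J+K$ moves, each of rate at least $cn$. All total rates are at most $Cn$. So, for some constant $c_0>0$, one step of the basic coupling gives probability at least $c_0$ to the pair $(X,Y)$, and at least $c_0$ to the set of pairs of the form $(X',Y')$.

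Following [11], we modify this coupling. Move mass $c_0$ from $(X,Y)$ to $(X',Y)$. Move a total mass $c_0$ from pairs $(X',Y')$ to the corresponding pairs $(X,Y')$. The marginals do not change. The expected distance does not increase, because
$$
D(X',Y)=D(X,Y)-1,\qquad D(X,Y')\le D(X',Y')+1 .
$$
The distance now falls with probability at least $c_0$. From all other pairs of states, use the basic coupling.

Start the first copy from $\pi$ and the second from the given law. Let $Z_i$ be their distance after $i$ steps, replaced by zero from the first step at which the first copy is irregular. Then $Z$ is a nonnegative integer-valued supermartingale. While positive, it changes at each step with conditional probability at least $c_0$. For any such process, [11, Lemma 5] bounds the conditional probability of not having reached zero by step $i$, given the initial data, by $Z_0\sqrt{10/(c_0i)}$.

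By (7), $EZ_0\le C\sqrt n\,(1+|\beta|+E\|z(0)\|)$. Take $i=\lfloor ns\rfloor$. The stationary copy is irregular at some step up to $i$ with probability at most $Cn^3e^{-cn}\le C/\sqrt s$. The coupling inequality completes the proof. ∎

## C. Proof of Proposition 3

Choose the labels so that (14) holds. We enlarge $a_*$ whenever necessary; this makes $w$ and $b$ large. Put
$$
\alpha=z_1(0),\qquad u=\log w,\qquad\delta=\sqrt b,\qquad t_1=\log(a/b),\qquad t_2=t_1+u,\qquad\nu(t)=\delta+\frac{ae^{-t}}w .
$$
Then $u\asymp b^2(\log b)^{1/2}$ and $1<t_1<t_2\le3w$. We must identify the type of $X(t_2)$. Recall that (7) now reads $x_1+x_2=z_1+z_2$.

### C.1 Three events of high probability

Construct the network so that single-server station $j$, when nonempty, completes a service at each point of a Poisson process $\mathcal N_j$ of rate $n/2$. The two processes are independent. Put $W=(\mathcal N_1-\mathcal N_2)/\sqrt n$, and consider the following events:

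1. $\omega_i\le\delta+ae^{-i}/w^2$ for all integers $0\le i<t_2$.
2. $\sup_{t_1\le t\le t_2}\|M(t)-M(t_1)\|\le b(\log b)^{1/2}$.
3. $\max_{t_1\le s\le t_2}(W(t_2)-W(s))>3b$.

By (8), the first fails with probability at most $C\sum_{i<t_2}(\delta+ae^{-i}/w^2)^{-8}$. At most $3u+1$ of these indices have $ae^{-i}/w^2<\delta$, and the other terms are dominated by a geometric series. The failure probability is thus at most $Cu\delta^{-8}\le C/b$.

By Doob's inequality, the second fails with probability at most $Cu/(b^2\log b)$. By time reversal and the reflection principle for simple random walk, the third fails with probability at most $Cb/\sqrt u$. All three events therefore hold with probability at least $1-C(\log b)^{-1/4}$, and we assume from now on that they do.

The first event and (10) give, for $0\le s\le t\le t_2$,
$$
\|\rho(t)\|\le C\nu(t),\qquad\Big|F_j(s,t)+\int_s^ty_{3-j}\Big|\le C\Big(\nu(t)+\int_s^t\nu\Big)=C\big(\nu(s)+\delta(t-s)\big). \tag{22}
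$$
Let $\sigma$ be the first time at which $x_1=0$. By (9), $y_1(t)\ge\alpha e^{-t}$ for all $t$, with equality for $t\le\sigma$.

### C.2 Station 1 stays nonempty until $t_1$

For $t\le t_1$ we have $\nu(t)\le(b^{-1/2}+w^{-1})ae^{-t}$. Hence (22) gives
$$
F_2(s,t)\le-0.99\,\alpha(e^{-s}-e^{-t})+C\nu(t),\qquad s\le t\le\sigma\wedge t_1 .
$$
By (11) and (14),
$$
x_2(t)\le\tfrac a{10}e^{-t}1_{\{t\le1\}}+C\nu(t),\qquad t\le\sigma\wedge t_1. \tag{23}
$$
Also $y_2(t)\ge-\frac a{10}e^{-t}$. On this interval, therefore, $x_1=z_1+z_2-x_2\ge0.7ae^{-t}-C\nu(t)>0$. It follows that $\sigma>t_1$.

### C.3 The shortfall at infinite-server station 2

By (9) and integration by parts,
$$
e^ty_2(t)=z_2(0)+\ell_2(t)+\int_0^te^s\big(\ell_2(t)-\ell_2(s)\big)\,ds. \tag{24}
$$
For $s\le t\le\sigma\wedge t_2$, formulas (12) and (22) give
$$
-x_2(s)-C\big(\nu(s)+\delta(t-s)\big)\le\ell_2(t)-\ell_2(s)-\alpha(e^{-s}-e^{-t})\le C\big(\nu(s)+\delta(t-s)\big).
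$$
Substitute these bounds into (24). The main term contributes $\alpha t$. The terms involving $\nu$ and $\delta$ contribute at most $C(a+\delta e^t)$, because $t\le3w$. For $t=t_1$, (23) gives the same bound for the term involving $x_2$. Since $\delta e^{t_1}\le a$, we obtain
$$
e^{t_1}y_2(t_1)\ge z_2(0)+\alpha t_1-Ca,
$$
$$
e^ty_2(t)\le z_2(0)+\alpha t+C(a+\delta e^t),\qquad t\le\sigma\wedge t_2 .
$$
On $[t_1,t_2]$ we have $|t-\log a|\le u$. Using (14) and the monotonicity of $e^ty_2(t)$, we conclude that
$$
y_2(t)\ge(1-2w^{-1/4})awe^{-t},\qquad t_1\le t\le t_2, \tag{25}
$$
$$
y_2(t)\le(1+2w^{-1/4})awe^{-t}+C\delta,\qquad t_1\le t\le\sigma\wedge t_2. \tag{26}
$$
Note that $awe^{-t_2}=b$, that $bw^{-1/4}\le1$, and that $\nu\le2\delta$ on $[t_1,t_2]$.

### C.4 The idle stock moves to station 2

Suppose that $\sigma>t_2$. Then, up to time $t_2$, the sum $Q_2+V_1$ increases at every point of $\mathcal N_1$, and it decreases only at points of $\mathcal N_2$. For $s\in[t_1,t_2]$, it follows that
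$$
W(t_2)-W(s)\le(x_2-z_1)(t_2)-(x_2-z_1)(s)\le z_2(t_2)+z_1(s)\le b+1.1b+C\delta\le3b .
$$
Here we used (7), (26) and $\alpha e^{-s}\le1.1b$. This contradicts the third event, so $\sigma\le t_2$.

On $[\sigma,t_2]$, (25) gives $y_2\ge b/2$. By (22) and (11), $x_1\le C\delta$ there. Hence $x_2=z_1+z_2-x_1\ge b/2-C\delta>0$ on this interval. So $\ell_2$ and $e^ty_2(t)$ are constant on it, and (26) extends to $t_2$. We have shown that
$$
|z_2(t_2)-b|\le C\delta,\qquad x_1(t_2)\le C\delta,\qquad z_1(t_2)\ge-C\delta. \tag{27}
$$

Finally, $y_1\ge0$ and $\int_s^t\rho_1=\zeta_1(t)-\zeta_1(s)-\rho_1(t)+\rho_1(s)$. The second event therefore gives $F_2(s,t_2)\le Cb(\log b)^{1/2}$ for $s\in[t_1,t_2]$. By (23), $x_2(t_1)\le C\delta$, so (11) gives $x_2(t_2)\le Cb(\log b)^{1/2}$. By (7) and (27), $|z_1(t_2)|$ obeys a bound of the same form. Thus
$$
|z_1(t_2)+z_2(t_2)\log b-b\log b|\le Cb(\log b)^{1/2}+C\delta\log b\le b(\log b)^{3/4}.
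$$
Together with (27), this is (14) for $(b,\log b)$ with the labels exchanged. ∎

## D. Proof of Proposition 4

Let $\mathcal L$ be the generator, and put $\mathcal E(f,\tilde f)=-\langle\mathcal Lf,\tilde f\rangle_\pi$ for real functions $f,\tilde f$. Define the nominal flows $\theta_{jk}=\mu_jp_{jk}$ and $\theta_{kj}=\eta_km_kq_{kj}$. By (4), up to a positive normalizing factor,
$$
\mathcal E(f,\tilde f)=\sum_Y\varpi(Y)\sum_{a,a'}\theta_{aa'}\big(f(Y+e_a)-f(Y+e_{a'})\big)\tilde f(Y+e_a).
$$
Here $Y$ ranges over configurations of $N-1$ jobs, $a$ and $a'$ range over stations, and $e_a$ represents one job at $a$.

The flows are balanced by (3). Hence the inner sum is a fixed bilinear form on $\mathbb R^{J+K}$ modulo constants. Its symmetric part is positive definite by irreducibility. Finite dimensionality and the Cauchy–Schwarz inequality give
$$
|\mathcal E(f,\tilde f)|\le C\,\mathcal E(f,f)^{1/2}\mathcal E(\tilde f,\tilde f)^{1/2}, \tag{28}
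$$
with $C$ independent of $n$. The numerical range of $-\mathcal L$ in complex $L^2(\pi)$ therefore lies in $\{|\operatorname{Im}|\le C\operatorname{Re}\}$. Consequently $e^{u\mathcal L}$ is a contraction for all complex $u$ in a fixed sector $|\arg u|<c$.

Let $f$ be $\min\{x_1/\beta,1\}$ minus its stationary mean. Its jumps have size at most $1/(\beta\sqrt n)$, so $\mathcal E(f,f)\le C/\beta^2$. Under $\pi$ and given $V$, the vector $Q$ is uniform among the nonnegative integer vectors with the required sum. By (7) and Proposition 2, $\|x\|/\beta\to1$ in probability. Hence $x_1/\beta$ converges in law to $\mathrm{Beta}(1,J-1)$, and $\langle f,f\rangle_\pi\ge c$.

The functions $\Gamma_n(u)=\langle e^{u\beta^2\mathcal L}f,f\rangle_\pi$ are analytic and bounded by one in the sector. We have $\int_0^\infty\mathcal E(e^{t\mathcal L}f,e^{t\mathcal L}f)\,dt\le\frac12$. For real $u>0$, (28) and the Cauchy–Schwarz inequality therefore give
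$$
|\Gamma_n(u)-\Gamma_n(0)|\le C\big(u\beta^2\mathcal E(f,f)\big)^{1/2}\le C\sqrt u .
$$
So $\Gamma_n(u_0)$ is bounded away from zero for some fixed $u_0>0$.

On the other hand, $|\Gamma_n(u)|\le d_n(s\beta^2)$ for real $u\ge s$. Suppose that $d_n(s\beta^2)\to0$ along a further subsequence. By Vitali's convergence theorem, $\Gamma_n\to0$ throughout the open sector, including at $u_0$. This is a contradiction. ∎
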